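\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bt}{\boldsymbol{t}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\sns}{\sigma_{\mathrm{n}}^2}
\newcommand{\snt}{\sigma_{\mathrm{n}*}^2}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\title{When local training is global: exact and banded Gaussian process likelihoods on regularly sampled time series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaussian process hyperparameters are trained by local descent on a non-convex loss, whether the covariance is exact or banded. We prove, for several standard kernels, that this loss has no spurious local minima on long, noisy, regularly sampled time series. We assume that the kernel family is correct, that all variances are learned, and that the remaining parameters range over a fixed compact box around their true values. For the square exponential (SE) kernel, the Mat\'ern kernel with fixed or learned smoothness, and the rational quadratic kernel with exponent above $1/2$, there is exactly one stationary point. For a sum of any number of SE kernels, there is exactly one local minimiser up to relabelling. This holds for the exact loss and for every bandwidth above a threshold that does not depend on the sample size $n$. As a result, banded descent from any initialisation finds the exact maximum likelihood estimate of a sum of SE kernels to accuracy $\varepsilon$ in $\mathcal{O}(n\log^2(1/\varepsilon))$ operations, with non-explicit constants. If the true kernel is an arbitrary mixture of SE kernels with length-scales inside the box, every local minimiser with $m$ components has an asymptotic error that is exponentially small in $m$.
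\end{abstract}

\section{Introduction}

\subsection{Gaussian process training and its local minima}

A zero-mean Gaussian process (GP) model of a time series assigns to the observations $\by\in\R^n$ the law $\mathcal{N}(\boldsymbol{0},K+\sns I)$, where $K$ is the Gram matrix of a kernel and $\sns$ is the noise variance. The hyperparameters are chosen to minimise the negative log-likelihood (NLL)
\begin{equation}\label{eq:NLL}
\tfrac12\by^\top(K+\sns I)^{-1}\by+\tfrac12\log|K+\sns I|+\tfrac n2\log(2\pi).
\end{equation}
For the square exponential (SE) kernel, Ehrhardt and Tobar \cite{ET} replace $K$ by the matrix $L_k(K)$ that retains only the entries with $|i-j|\le k$. Their method, Banded Training Covariance (BTC), costs $\mathcal{O}(nk^2)$ per evaluation. They give a bandwidth, independent of $n$, that keeps the covariance positive definite at given hyperparameters. Their experiments on regularly sampled series show that BTC matches the full GP. They also point out that success depends on the path taken by the optimiser, and they advise starting from a short length-scale and a large noise variance.

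This raises the question of where that path ends. The question is not specific to banding, since the exact NLL is also non-convex. Its multimodality has been discussed since the 1980s \cite{WR,MW,Dietrich}, it is a textbook warning \cite[Sec.~5.4]{RW}, and current advice is still to use many initialisations \cite{Johnson}. A cheap evaluation of the loss gives cheap training only if local descent reaches the global minimiser.

\subsection{Exploiting the \emph{order} of the length-scales}

We show that it does on long, regularly sampled series, when the kernel family is correct, the true noise is positive, all variances are learned, and the other parameters lie in a fixed compact box around the truth. Under these assumptions:
\begin{itemize}
\item The SE, Mat\'ern and rational quadratic (exponent above $1/2$) losses have a single stationary point. The loss of a sum of $m$ SE kernels has a single local minimiser up to relabelling, for every $m$. Points on the boundary of the parameter set are included (Thm.~\ref{thm:main}).
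\item Both statements hold for BTC with a bandwidth that does not grow with $n$.
\item A simple descent method reaches the global minimiser at a linear rate from every initial point (Thm.~\ref{thm:alg}).
\end{itemize}
We also treat sums of SE kernels with the wrong number of components (Thm.~\ref{thm:any}).

The proofs use one structural fact. The spectrum of a sampled SE kernel is the heat kernel on a circle, and white noise is its equilibrium. Heat flow cannot create sign changes. It follows that the Fisher inner product between SE kernels of different length-scales is totally positive, with the noise acting as length-scale zero. Hence the derivative of the loss with respect to the variance at length-scale $t$ has few zeros as a function of $t$, and a spurious local minimum would require too many.

\section{Training over scale mixtures}

\subsection{Models and losses}

The inputs are equispaced, and we choose units so that $x_i=i$. For $h\in\Z$ let $c_t(h)=\exp(-h^2/2t^2)$ if $t>0$, and let $c_0(h)=\mathbf{1}(h=0)$. The corresponding spectral densities are $F_0=1$ and
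\[
F_t(\omega)=\sum_{h\in\Z}c_t(h)e^{ih\omega}=\sqrt{2\pi}\,t\sum_{j\in\Z}e^{-t^2(\omega+2\pi j)^2/2}>0 .
\]
Note that $F_t\to F_0$ uniformly as $t\to0$. For a finite signed measure $\mu$ on $[0,\infty)$ we put $c_\mu=\int c_t\,d\mu(t)$ and $f_\mu=\int F_t\,d\mu(t)$. We write $\av{g}=\pi^{-1}\int_0^\pi g(\omega)\,d\omega$, so that $\av{F_t}=1$.

\begin{definition}[Models]
A model is one of the following families of probability measures $P_\theta$ on $[0,\infty)$, indexed by a compact convex set $\Theta$. The weight vector $p$ ranges over the closed probability simplex.
\begin{itemize}
\item \textbf{Sum model:} $P_\theta=p_0\delta_0+\sum_{j=1}^mp_j\delta_{\ell_j}$, with $\ell_j\in[\ell_-,\ell_+]$ and $0<\ell_-<\ell_+$.
\item \textbf{Gamma model:} $P_\theta=p_0\delta_0+p_1\,\mathrm{Law}(U^{\pm1/2})$, with a fixed sign. Here $U$ has density $\gamma(u)\propto u^{\alpha-1}e^{-\beta u}$, and $(\alpha,\beta)\in[\alpha_-,\alpha_+]\times[\beta_-,\beta_+]\subset(0,\infty)^2$. We allow $\alpha_-=\alpha_+$. For the minus sign we require $\alpha_->1/2$.
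\end{itemize}
The model covariance is $v\rho_\theta$, where $\rho_\theta=c_{P_\theta}$ and the total variance $v>0$ is free.
\end{definition}

The noise variance is $\sns=vp_0$, and the sum model with $m=1$ is the model of \cite{ET}. In the gamma model the plus sign gives the Mat\'ern kernel with smoothness $\alpha$ and length-scale $\sqrt{\alpha/\beta}$ \cite{TKS}. The minus sign gives the rational quadratic kernel $(1+h^2/2\beta)^{-\alpha}$ \cite[Sec.~4.2]{RW}.

Since $\|c_t\|_1\le1+\sqrt{2\pi}\,t$, the map $\theta\mapsto\rho_\theta$ is smooth with values in the space of summable sequences. The density $g_\theta=f_{P_\theta}$ is therefore jointly continuous and bounded away from zero. By compactness,
\begin{equation}\label{eq:tau}
\tau_k:=\sup_{\theta\in\Theta}\sum_{|h|>k}\big(|\rho_\theta(h)|+\|\nabla_\theta\rho_\theta(h)\|\big)\longrightarrow0 .
\end{equation}

For a real, even, summable sequence $\rho$, let $T(\rho)=(\rho(i-j))_{i,j\le n}$, let $\hat\rho(\omega)=\sum_h\rho(h)e^{ih\omega}$, and let $\rho^{(k)}$ be $\rho$ with the lags $|h|>k$ set to zero. Then $L_k(T(\rho))=T(\rho^{(k)})$. The eigenvalues of $T(\rho)$ lie between $\min\hat\rho$ and $\max\hat\rho$. So, for all large $k$, those of $T(\rho_\theta^{(k)})$ lie in a compact subset of $(0,\infty)$ that does not depend on $n$, $k$ or $\theta$.

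\begin{definition}[Profiled losses]
For $\hat\rho>0$, $\by\ne\boldsymbol 0$ and a true spectral density $f_*$, put
\[
\Lambda_{\by}(\rho)=\frac12\log\frac{\by^\top T(\rho)^{-1}\by}{n}+\frac1{2n}\log|T(\rho)|,
\qquad
\Lambda(\rho)=\frac12\log\av{f_*/\hat\rho}+\frac12\av{\log\hat\rho}.
\]
The training loss is $l_k(\theta)=\Lambda_{\by}(\rho_\theta^{(k)})$, and the limiting (Whittle) loss is $\mathcal L(\theta)=\Lambda(\rho_\theta)$. A point $\theta$ is \emph{stationary} for a loss $l$ if $\nabla l(\theta)^\top(\theta'-\theta)\ge0$ for all $\theta'\in\Theta$.
\end{definition}

\begin{remark}
Let $\hat v(\theta)=\by^\top T(\rho^{(k)}_\theta)^{-1}\by/n$ and $x=\hat v(\theta)/v$. Up to a constant, the BTC loss equals $n\,l_k(\theta)+\frac n2(x-1-\log x)$. Its stationary points and local minimisers thus correspond one-to-one to those of $l_k$. The case $k=\infty$ is the exact NLL \eqref{eq:NLL}.
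\end{remark}

Throughout, the true covariance is $c_*=c_{\mu_*}$, with spectral density $f_*=f_{\mu_*}$, for a finite positive measure $\mu_*$. Its noise variance $\snt=\mu_*(\{0\})$ is positive, and its signal variance is $\sigma_*^2=\mu_*((0,\infty))$. The model is \emph{well specified} if $\mu_*=v_*P_{\theta_*}$ with $\theta_*$ in the relative interior of $\Theta$ and, for the sum model, with distinct length-scales. Our condition on the data is deterministic.

\begin{definition}[Typical data]
A vector $\by\in\R^n$ is $N$-typical if $n\ge N$ and, for $0\le h<N$,
\[
\Big|\frac1n\sum_{i=1}^{n-h}y_iy_{i+h}-c_*(h)\Big|\le\frac1N,
\qquad y_{1+h}^2+y_{n-h}^2\le\frac nN .
\]
\end{definition}

\begin{remark}\label{rem:typ}
Fix $N$. By the ergodic theorem, the first $n$ values of a centred stationary ergodic process with covariance $c_*$ are almost surely $N$-typical for all large $n$. The process need not be Gaussian. If it is Gaussian with bounded spectral density, Bernstein's inequality for Gaussian quadratic forms shows that the failure probability decays exponentially in $n$.
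\end{remark}

\subsection{Related results}

Asymptotic theory for GP hyperparameters concerns a global minimiser of the NLL or a consistent root of its gradient \cite{MM,Bachoc,QBL}. It does not say that descent finds this point. Dietrich \cite{Dietrich} gives conditions for asymptotic unimodality when the length-scale is known. For banded covariances, Kassi, Stankewitz and Szab\'o \cite{KSS} prove posterior contraction rates with a prescribed length-scale. We know of no earlier proof that spurious minima are absent for the SE or general Mat\'ern likelihood when the length-scale and noise are learned.

Two results for other models are closest to ours. {\AA}str\"om and S\"oderstr\"om \cite{AS} exclude false optima of the limiting likelihood of a correctly specified ARMA model. They rely on rational spectra, which the SE kernel does not have. The recent preprint \cite{EM} shows that suboptimal stationary points of the population likelihood of a univariate Gaussian location mixture, with free weights and enough components, are strict saddles. Our Thm.~\ref{thm:sum} and the splitting step in Lemma~\ref{lem:limit} have the same form as their statements for mixtures of densities.

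The tools are classical. Zero counting for totally positive kernels is due to Schoenberg, Gantmacher, Krein and Karlin \cite{Karlin}. Total positivity of transition densities jointly in time and space goes back to \cite{Karlin64}, and the function $\varphi$ below is the analogue of Lindsay's gradient function \cite{Lindsay}. The new observation is that the GP likelihood has this structure exactly, including aliasing and noise. We use it to handle learned smoothness, parameter bounds, finite samples and banding.

\section{Theoretical results}

\subsection{Total positivity of sampled SE spectra}

A \emph{list} of length $d$ is a tuple $\bt=(t_1\le\dots\le t_d)$ in $[0,\infty)$ that contains $0$ at most once. Its $i$-th function is $u_i^{\bt}=\partial_t^{\,j}F_t|_{t=t_i}$, where $j$ is the number of earlier entries equal to $t_i$.

The functions of a list are linearly independent. Indeed, for $t>0$ the $h$-th Fourier coefficient of $\partial_t^{\,j}F_t$ is $e^{-h^2/2t^2}$ times a polynomial of degree exactly $j$ in $h^2$. These sequences have distinct orders of decay as $h\to\infty$, whereas $F_0$ contributes only at $h=0$.

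\begin{lemma}[Positive Gram determinants]\label{lem:tp}
Let $w$ be continuous and positive on $[0,\pi]$. For any two lists $\bs,\bt$ of the same length $d$,
\[
\det\big[\av{u_i^{\bs}u_j^{\bt}w}\big]_{i,j\le d}>0 .
\]
\end{lemma}

\begin{proof}
Let $H_b(\omega)=\sum_he^{-bh^2}e^{ih\omega}$ be the heat kernel on the circle, so that $F_t=H_{1/(2t^2)}$. By the theorem of Sturm and P\'olya \cite{Polya}, convolution with $H_b$ does not increase the number of sign changes per period of a continuous periodic function. For an even function, this number is twice the number of sign changes on $(0,\pi)$.

We first show that $\sum_{i\le d}a_iH_{b_i}$, with $b_1>\dots>b_d>0$, has at most $d-1$ sign changes on $(0,\pi)$. This is clear for $d=1$. For $d>1$, write $\delta$ for the unit of convolution, so that
\[
\sum_{i\le d}a_iH_{b_i}=H_{b_d}*(a_d\delta+G),\qquad G=\sum_{i<d}a_iH_{b_i-b_d}.
\]
By induction, $G$ has at most $d-2$ sign changes. Multiply $G$ by an even continuous cut-off with values in $[0,1]$ that vanishes near $0$. Replace $\delta$ by an even non-negative bump of the same mass, supported where the cut-off vanishes. Since $0$ is an endpoint of $(0,\pi)$, this adds at most one sign change, and convolution adds none. Now shrink the modified region to $\{0\}$. The convolutions converge pointwise, and pointwise limits cannot gain sign changes. This proves the claim.

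Let $D_{\bt}(\omega_1,\dots,\omega_d)=\det[u_i^{\bt}(\omega_j)]$ on $W=\{0<\omega_1<\dots<\omega_d<\pi\}$. By linear independence and analyticity, $D_{\bt}\neq0$ almost everywhere, for every list. We use the following fact \cite{JK}: if no combination of $d$ linearly independent continuous functions on an interval has $d$ or more sign changes, then their determinant at increasing nodes does not take both signs. Thus $D_{\bt}$ has one sign on $W$ whenever $0<t_1<\dots<t_d$. On this connected set of lists, $\int_WD_{\bt}$ is continuous and non-zero, so the sign $\epsilon_d$ depends only on $d$.

For a general list, $D_{\bt}$ is a limit of positive multiples of such determinants: use divided differences for repeated entries, and $F_t\to F_0$ for an entry $0$. Hence $\epsilon_dD_{\bt}>0$ almost everywhere for every list. By Andr\'eief's identity, the determinant in the statement equals $\pi^{-d}\int_WD_{\bs}D_{\bt}\prod_jw(\omega_j)\,d\omega$, which is positive.
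\end{proof}

A non-zero finite signed measure $\nu$ on $[0,\infty)$ has \emph{$S$ sign changes} if $\nu=\sum_{i=0}^S\xi_i\nu_i$, where the signs $\xi_i=\pm1$ alternate and the \emph{blocks} $\nu_i$ are non-zero positive measures carried by disjoint intervals $J_0<\dots<J_S$. An interval may be a single point. We count zeros of a function in $(0,\infty)$ with multiplicity, and a zero at $0$ once.

\begin{lemma}[Zero counting]\label{lem:zeros}
Let $\nu$ have $S$ sign changes, let $w$ be as above, and let $Z$ be the number of zeros of $\varphi(t)=\av{f_\nu F_tw}$ on $[0,\infty)$. Then $Z\le S$. If $Z=S$, then $\varphi(t)$ has the sign $\xi_S$ for all large $t$.
\end{lemma}

\begin{proof}
For a list $\bt=(t_0,\dots,t_S)$ put $M_{ij}=\av{f_{\nu_i}u_j^{\bt}w}$. By multilinearity and Lemma~\ref{lem:tp},
\[
\det M=\int\det\big[\av{F_{s_i}u_j^{\bt}w}\big]\,d\nu_0(s_0)\cdots d\nu_S(s_S)>0 .
\]
If $\varphi$ had $S+1$ zeros, they would form a list with $\xi^\top M=0$, which is impossible. If it has exactly $S$ zeros, append to them any larger $t>0$. Then $\xi^\top M=(0,\dots,0,\varphi(t))$, and Cramer's rule gives $\xi_S=\varphi(t)\det M'/\det M$. Here $M'$ is the leading $S\times S$ block of $M$, whose determinant is positive for the same reason.
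\end{proof}

\subsection{Stationary points of the limiting loss}

For $\theta\in\Theta$, define the fitted variance $v_\theta=\av{f_*/g_\theta}$, the fitted measure $\mu=v_\theta P_\theta$, its spectral density $f=f_\mu$, and
\begin{equation}\label{eq:phi}
\varphi(t)=\av{(f-f_*)F_t/f^2}.
\end{equation}
Lemma~\ref{lem:zeros} applies to $\varphi$ with $\nu=\mu-\mu_*$ and $w=f^{-2}$. Direct differentiation gives $D\Lambda(\rho_\theta)[c_t]=\frac12v_\theta\varphi(t)$. The definition of $v_\theta$ gives
\begin{equation}\label{eq:energy}
\int\varphi\,d\mu=0,\qquad E^2:=\av{(1-f_*/f)^2}=\int\varphi\,d\nu=-\int\varphi\,d\mu_* .
\end{equation}

Suppose that $\theta$ is stationary for $\mathcal L$ in the sum model. Moving $p$ towards each vertex of the simplex, using $\int\varphi\,d\mu=0$, and then moving each $\ell_j$, we obtain
\begin{equation}\label{eq:kkt}
\begin{gathered}
\varphi(0)\ge0,\qquad\varphi(\ell_j)\ge0\ \text{ for all }j,\qquad\varphi=0\ \text{ at every atom of }\mu,\\
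\varphi'(t)(t'-t)\ge0\quad\text{for every atom $t>0$ of $\mu$ and all }t'\in[\ell_-,\ell_+].
\end{gathered}
\end{equation}
The next result shows that these conditions already use up all the zeros that $\varphi$ can have.

\begin{theorem}[Stationary points for sums of SE kernels]\label{thm:sum}
In the sum model, let $\mu_*$ be carried by $\{0\}\cup(\ell_-,\ell_+)$. Let $\theta$ be stationary for $\mathcal L$ with $\mu\neq\mu_*$, and let $t_1<\dots<t_q$, $q\ge0$, be the atoms of $\mu$ in $(0,\infty)$. Then:
\begin{enumerate}
\item[(i)] every $t_j$ lies in $(\ell_-,\ell_+)$ and has $\varphi''(t_j)<0$, and $\varphi<0$ at all other points of $(0,\infty)$;
\item[(ii)] $\mu(\{0\})>\snt$ and $\varphi(0)=0$;
\item[(iii)] $\mu_*$ has mass in each of the $q+1$ open intervals into which the $t_j$ divide $(0,\infty)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $I$ be the number of atoms of $\mu$ in $(\ell_-,\ell_+)$. Let $a_\pm\in\{0,1\}$ indicate whether $\ell_\pm$ is an atom. Put $e=2$ if $a_-=1$, and $e=\mathbf 1(\nu(\{0\})>0)$ otherwise.

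\emph{Sign changes.} The positive blocks of $\nu$ consist of atoms of $\mu$. Charge each sign change to the nearest atom of the adjacent positive block. An atom is charged at most once from each side. The point $\ell_+$ cannot be charged from the right, nor $0$ from the left. If $a_-=1$, then $0$ is not charged at all, because $\nu$ vanishes on $(0,\ell_-)$ and is positive at $\ell_-$. Therefore $S\le2I+a_++e$.

\emph{Zeros.} By \eqref{eq:kkt}, every interior atom is at least a double zero, and $\ell_+$ is a zero if $a_+=1$. There are also at least $e$ zeros in $[0,\ell_-]$. Indeed, if $e=1$, then $0$ is an atom of $\mu$. If $e=2$, then $\varphi(\ell_-)=0$ and $\varphi'(\ell_-)\ge0$. Either this zero is multiple, or $\varphi$ is negative just to its left, in which case $\varphi(0)\ge0$ supplies another zero. Lemma~\ref{lem:zeros} now gives
\[
Z=S=2I+a_++e .
\]
So the interior atoms are zeros of order exactly two, there are exactly $e$ zeros in $[0,\ell_-]$, a zero at an atom $\ell_+$ is simple, and there are no other zeros.

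\emph{Signs.} In particular, $\varphi$ does not change sign on $(\ell_-,\ell_+)$. Since $\varphi\not\equiv0$, we have $E>0$. By \eqref{eq:energy} and $\varphi(0)\ge0$, the function $\varphi$ is negative somewhere in $(\ell_-,\ell_+)$. Thus $\varphi\le0$ on $[\ell_-,\ell_+]$.

If $a_+=1$, the simple zero at $\ell_+$ has $\varphi'(\ell_+)>0$, contrary to \eqref{eq:kkt}. If $a_-=1$, then $\varphi'(\ell_-)=0$, so this zero has order exactly two and $\varphi''(\ell_-)<0$. Then $\varphi$ is negative just left of $\ell_-$, which produces a third zero in $[0,\ell_-]$. Hence $a_\pm=0$.

Finally, $\varphi(0)\ge0\ge\varphi(\ell_-)$ forces a zero in $[0,\ell_-]$. So $e=1$, and that zero is $0$. This proves (i) and (ii). As $S=2q+1$, the point $0$ is charged once and every $t_j$ twice, which gives (iii).
\end{proof}

A stationary point can therefore be wrong only by using fewer distinct length-scales than the truth, and it then overestimates the noise. In the gamma model it cannot be wrong at all.

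\begin{theorem}[Stationary points for Mat\'ern and rational quadratic kernels]\label{thm:gamma}
In a well-specified gamma model, $\theta_*$ is the only stationary point of $\mathcal L$ on $\Theta$.
\end{theorem}

\begin{proof}
By Jensen's inequality $\theta_*$ minimises $\mathcal L$. Let $\theta$ be any stationary point. We regard $\varphi$ also as a function of $u$ through $t=u^{\pm1/2}$, and integrals below are with respect to $du$. Varying $p$ gives
\[
\varphi(0)\ge0,\qquad \textstyle\int\varphi\gamma\ge0,\qquad p_0\varphi(0)=p_1\int\varphi\gamma=0 .
\]
If $p_1=0$, then $\varphi(0)=0$, and $\nu$ has at most one sign change and a negative last block. Lemma~\ref{lem:zeros} gives $\varphi<0$ on $(0,\infty)$, a contradiction. Hence $p_1>0$ and $\int\varphi\gamma=0$.

Away from $t=0$, the sign of $\nu$ is that of the log-ratio of the densities of $\mu$ and $\mu_*$,
\[
\chi(u)=A_0+A_1\log u+A_2u,\qquad A_1=\alpha-\alpha_*,\quad A_2=\beta_*-\beta .
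\]
Moving $\alpha$ alone towards $\alpha_*$, and $\beta$ alone towards $\beta_*$, gives
\begin{equation}\label{eq:gkkt}
\textstyle\int\varphi\gamma=0,\qquad A_1\int\varphi\gamma\log u\le0,\qquad A_2\int\varphi\gamma\,u\le0 .
\end{equation}
If $\chi\equiv0$, then $\nu$ is a multiple of $\delta_0$. A non-zero multiple would give $\varphi$ a strict sign, so $\nu=0$ and $\theta=\theta_*$.

Otherwise $\chi$ has $s\le2$ sign changes and $S\le s+1$. By \eqref{eq:gkkt}, $\varphi$ has $r\ge1$ sign changes on $(0,\infty)$. We claim that $r\le s$, and that $\varphi$ and $\chi$ run through the same sequence of signs if $r=s$.
\begin{itemize}
\item If $\varphi(0)=0$, then $r+1\le Z\le S\le s+1$. When $r=s$ we have $Z=S$, so $\varphi$ and $\chi$ agree in sign for large $t$.
\item If $\varphi(0)>0$, then $p_0=0$, so the first block of $\nu$ is negative. If we had $r=S$, the last signs of $\varphi$ and $\nu$ would agree, and hence so would the first, which is false. Thus $r\le S-1\le s$. When $r=s$ we have $S=s+1$, so $\chi$ is positive for small $t$, as is $\varphi$.
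\end{itemize}
This proves the claim. We now find a non-zero $\tilde\chi=\lambda_0+\lambda_1A_1\log u+\lambda_2A_2u$ with $\lambda_1,\lambda_2\ge0$ and $\varphi\tilde\chi\ge0$.

Suppose that $r=1$, with the sign change at $u_1$. If $A_1A_2\ge0$, then $\chi$ is monotone, so $s=1$ and we take $\tilde\chi=\chi-\chi(u_1)$. If $A_1A_2<0$, then $A_1\log(u/u_1)$ and $A_2(u-u_1)$ have opposite signs, and one of them serves.

Suppose that $r=2$, with sign changes at $u_1<u_2$. Then $s=2$, so $A_1A_2<0$. Take $\lambda_1=1$ and
\[
\lambda_2=-\frac{A_1\log(u_2/u_1)}{A_2(u_2-u_1)}>0,
\]
and choose $\lambda_0$ so that $\tilde\chi$ vanishes at $u_1$ and $u_2$. Since $\tilde\chi''=\chi''$ has a strict constant sign, $\tilde\chi$ has the sign sequence of $\chi$, and hence that of $\varphi$.

In every case $\int\varphi\gamma\tilde\chi>0$, which contradicts \eqref{eq:gkkt}.
\end{proof}

\subsection{Local minima of the exact and banded losses}

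To pass to finite samples we need a version of the standard Toeplitz limit \cite{Hannan}.

\begin{lemma}[Convergence of the loss]\label{lem:conv}
Let $N\to\infty$ along a sequence, and let $\by=\by_N$ be $N$-typical. Let $\rho_N\to\rho$, $u_N\to u$ and $u'_N\to u'$ in $\|\cdot\|_1$, with all sequences real and even and $\hat\rho>0$. Then $\Lambda_{\by}(\rho_N)$, $D\Lambda_{\by}(\rho_N)[u_N]$ and $D^2\Lambda_{\by}(\rho_N)[u_N,u_N']$ converge to the corresponding quantities for $\Lambda$ at $\rho$, $u$, $u'$. Moreover, $\by^\top T(\rho_N)^{-1}\by/n\to\av{f_*/\hat\rho}$.
\end{lemma}

\begin{proof}
Each quantity is a fixed continuous expression in finitely many terms $n^{-1}\operatorname{tr}M$ and $n^{-1}\by^\top M\by$. Here $M$ is a product of factors $T(\rho_N)^{-1}$, $\log T(\rho_N)$, $T(u_N)$ and $T(u_N')$. Let $\varsigma$ be the matching product of $1/\hat\rho$, $\log\hat\rho$, $\hat u$ and $\hat u'$. It suffices to show that the two terms tend to $\av{\varsigma}$ and $\av{\varsigma f_*}$.

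For large $N$, the spectrum of $T(\rho_N)$ lies in a fixed compact subset of $(0,\infty)$. Approximate $1/x$ and $\log x$ by polynomials there. Approximate $\rho,u,u'$ by finitely supported sequences, and use $\|T(u)\|\le\|u\|_1$. Up to an arbitrarily small error in operator norm, $M$ is then a fixed polynomial in banded Toeplitz matrices, and the same polynomial in their symbols is uniformly close to $\varsigma$. The error is harmless because $\|\by\|^2/n$ is bounded.

Such a polynomial differs from the Toeplitz matrix of its symbol only in two corner blocks of fixed size and bounded entries. The second condition of typicality removes the corners, and the first gives the limit of the quadratic form. The limit of the trace is immediate.
\end{proof}

By the chain rule and compactness of $\Theta$, it follows that
\begin{equation}\label{eq:C2}
\|l_k-\mathcal L\|_{C^2(\Theta)}\to0\quad\text{as $N\to\infty$, uniformly over $N$-typical $\by$ and $N\le k\le\infty$.}
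\end{equation}
This alone is not enough for the sum model. A component of weight zero creates a flat direction, and an arbitrary small perturbation could place a local minimum there. The next lemma also uses the fact that $l_k$ depends on $\theta$ only through $P_\theta$.

\begin{lemma}[Limits of local minimisers]\label{lem:limit}
In the sum model, let $\mu_*$ be carried by $\{0\}\cup(\ell_-,\ell_+)$. Along a sequence $N\to\infty$, let $\theta_N$ be a local minimiser of $l_{k_N}$ for $N$-typical data, with $k_N\ge N$, and suppose that $\theta_N\to\theta$. Then $\theta$ is stationary for $\mathcal L$, and its fitted measure $\mu$ either equals $\mu_*$ or has $m$ distinct atoms in $(0,\infty)$.
\end{lemma}

\begin{proof}
Stationarity follows from \eqref{eq:C2}. Suppose that $\mu\neq\mu_*$ and that $\mu$ has $q<m$ atoms in $(0,\infty)$. By \eqref{eq:kkt} and Thm.~\ref{thm:sum}(i), every $\ell_j$ is one of these atoms. So there are $i\neq j$ with $\ell_i=\ell_j\in(\ell_-,\ell_+)$ and $p_i>0$. Put
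\[
\varphi_N(t)=\frac2{v_\theta}\,D\Lambda_{\by}\big(\rho_{\theta_N}^{(k_N)}\big)\big[c_t^{(k_N)}\big].
\]
Lemma~\ref{lem:conv}, applied to $c_t$ and its first two $t$-derivatives, gives $\varphi_N\to\varphi$ in $C^2[\ell_-,\ell_+]$. Hence $\varphi_N''<0$ on a fixed neighbourhood of $\ell_i$ for large $N$.

Since $\Lambda_{\by}$ is invariant under scaling of $\rho$, we have $\int\varphi_N\,dP_{\theta_N}=0$. The derivation of \eqref{eq:kkt} therefore applies to $\theta_N$. For large $N$ it gives $\varphi_N(\ell_{i,N})=\varphi_N'(\ell_{i,N})=0$ and $\varphi_N(\ell_{j,N})\ge0$. Strict concavity forces $\ell_{j,N}=\ell_{i,N}$.

Moving a little weight from component $i$ to component $j$ now leaves the loss unchanged. It thus yields another local minimiser, at which the two weights $a,b$ are both positive. Shift the two length-scales by $s/a$ and $-s/b$. The first-order changes in the correlation sequence cancel, so the loss changes by
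\[
\frac{v_\theta}4\Big(\frac1a+\frac1b\Big)\varphi_N''(\ell_{i,N})\,s^2+\mathcal O(s^3).
\]
This is negative for small $s\neq0$, a contradiction.
\end{proof}

We can now prove the main result. By Remark~\ref{rem:typ}, it applies almost surely to all sufficiently long samples from the model.

\begin{theorem}[No spurious local minima]\label{thm:main}
Consider a well-specified sum or gamma model. There are constants $N$ and $C$, depending only on the model, $\Theta$ and $\mu_*$, such that the following hold for every $N$-typical $\by$ and every bandwidth $N\le k\le\infty$.
\begin{enumerate}
\item[(i)] The training covariance is positive definite throughout $\Theta$, and $l_k$ has exactly one local minimiser $\hat\theta_k$ on $\Theta$, up to relabelling of the components.
\item[(ii)] In the gamma model, and in the sum model with $m=1$, $\hat\theta_k$ is the only stationary point.
\item[(iii)] With matching labels, $\|\hat\theta_k-\hat\theta_\infty\|\le C\tau_k$. Here $\hat\theta_\infty$ is the exact maximum likelihood estimate over $\Theta$.
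\end{enumerate}
By increasing $N$, the point $\hat\theta_k$ can be confined to any given neighbourhood of $\theta_*$.
\end{theorem}

\begin{proof}
Positive definiteness was shown after \eqref{eq:tau}. With $X=\log(g_\theta/g_{\theta_*})$ we have
\[
\mathcal L(\theta)-\mathcal L(\theta_*)=\tfrac12\log\av{e^{-X}}+\tfrac12\av{X}.
\]
So the second derivative of $\mathcal L$ at $\theta_*$, along a direction $\dot\theta$ within $\Theta$, is half the variance of $\dot g/g_{\theta_*}$ under $\av{\cdot}$. Since $\av{\dot g}=0$, it vanishes only if $\dot g=0$.

In the sum model, $\dot g=0$ implies $\dot\theta=0$, by linear independence for the list that contains $0$ once and each true length-scale twice. In the gamma model, $\dot g=f_{\dot P}$, where $\dot P$ consists of $\dot p_0\delta_0$ and a part with $u$-density $\gamma(u)(\text{const}+p_1\dot\alpha\log u-p_1\dot\beta u)$. If $\dot\theta\ne0$, this measure is non-zero and has finitely many sign changes, so $\dot g\neq0$ by Lemma~\ref{lem:zeros}.

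Hence, for some $\kappa>0$, $\mathcal L$ is $2\kappa$-strongly convex on a ball $B$ around $\theta_*$ in the relative interior of $\Theta$. We may take $B$ as small as we wish. Let $\mathcal B$ be the union of its relabellings. By \eqref{eq:C2}, $l_k$ is $\kappa$-strongly convex on $B$ for large $N$, so it has at most one stationary point there.

For large $N$, all local minimisers lie in $\mathcal B$. Otherwise, a sequence of them would converge to a stationary point $\theta$ of $\mathcal L$ that is not a relabelling of $\theta_*$. In the gamma model this contradicts Thm.~\ref{thm:gamma}. In the sum model $\mu\neq\mu_*$, so Lemma~\ref{lem:limit} gives $q=m$. Then Thm.~\ref{thm:sum}(iii) requires at least $m+1$ true length-scales, a contradiction. A global minimiser exists by compactness, and (i) follows.

For $m=1$, a stationary point of $\mathcal L$ other than $\theta_*$ would have $q=0$. Then $\varphi(\ell_1)<0$, contrary to \eqref{eq:kkt}. So in both cases of (ii), $\theta_*$ is the only stationary point of $\mathcal L$. By \eqref{eq:C2}, all stationary points of $l_k$ lie in $B$ for large $N$, which proves (ii).

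For (iii), put $R=T(\rho_\theta^{(k)})$. A partial derivative of $l_k$ is
\[
\frac1{2n}\operatorname{tr}(R^{-1}\dot R)-\frac{\by^\top R^{-1}\dot RR^{-1}\by}{2\,\by^\top R^{-1}\by}.
\]
The norms of $R$, $R^{-1}$ and $\dot R$ are uniformly bounded, and banding changes $R$ and $\dot R$ by at most $\tau_k$ in norm. Thus $\|\nabla l_k-\nabla l_\infty\|\le C'\tau_k$ on $\Theta$, uniformly in $n$ and $\by$. Strong convexity on $B$ gives (iii) with $C=C'/\kappa$.
\end{proof}

In practice the number of components is unknown, and the true kernel may involve a continuum of length-scales. Every local minimiser still comes with a guarantee.

\begin{theorem}[Arbitrary mixtures of SE kernels]\label{thm:any}
In the sum model, let $\mu_*$ be carried by $\{0\}\cup(\ell_-,\ell_+)$. Put $E_m=0$ if the true kernel is a sum of at most $m$ SE kernels, and otherwise
\[
E_m=(1+2\sqrt\pi\,\ell_+)\,\frac{\sigma_*^2}{\snt}\Big(1-\frac{\ell_-^2}{\ell_+^2}\Big)^{2m}.
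\]
For every $\varepsilon>0$ there is an $N=N(\varepsilon,\Theta,\mu_*)$ such that, for $N$-typical data and $N\le k\le\infty$, every local minimiser $\theta$ of $l_k$ satisfies
\[
\av{\Big(1-\frac{f_*}{\hat v(\theta)g_\theta}\Big)^2}^{1/2}\le E_m+\varepsilon .
\]
\end{theorem}

\begin{proof}
By compactness and the last assertion of Lemma~\ref{lem:conv}, it suffices to show $E\le E_m$ at every limit point $\theta$ as in Lemma~\ref{lem:limit}. We may assume $\mu\ne\mu_*$, so that $q=m$. By Thm.~\ref{thm:sum}(iii), this cannot happen if there are at most $m$ true length-scales.

In general, write $\varphi(t)=\psi(1/(2t^2))$, where $\psi(z)=\av{(f-f_*)H_z/f^2}$ is analytic for $\operatorname{Re}z>0$. Put $z_-=1/(2\ell_+^2)$ and $z_+=1/(2\ell_-^2)$. Thm.~\ref{thm:sum}(ii) gives $f\ge\snt$. Therefore, on the half-plane $\operatorname{Re}z\ge z_-/2$,
\[
|\psi(z)|\le\frac{E}{\snt}\sum_he^{-h^2/(4\ell_+^2)}\le\frac{E(1+2\sqrt\pi\,\ell_+)}{\snt}=:A .
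\]
The function $\psi$ has double zeros at $m$ distinct points $z_j\in[z_-,z_+]$. The factors $b_j(z)=(z-z_j)/(z+z_j-z_-)$ have modulus one on the boundary of the half-plane. The maximum principle, applied to the bounded analytic function $\psi/\prod_jb_j^2$, gives $|\psi|\le A\prod_j|b_j|^2$. For $z\in[z_-,z_+]$,
\[
|b_j(z)|\le\frac{\max(z,z_j)-z_-}{\max(z,z_j)}\le1-\frac{\ell_-^2}{\ell_+^2}.
\]
Since $\varphi(0)=0$, identity \eqref{eq:energy} yields $E^2\le\sigma_*^2A(1-\ell_-^2/\ell_+^2)^{2m}=E\,E_m$.
\end{proof}

\section{Consequences for training}

\subsection{Convergence from any initialisation}

Let $\Phi(\theta)=\Pi_\Theta(\theta-\eta\nabla l_k(\theta))$ be a projected gradient step of size $\eta$. For a single kernel, our method iterates $\Phi$. For a sum of $m\ge2$ kernels, this could stop at a saddle, so we add merge moves in the spirit of \cite{Ueda}. Fix $m$ distinct points $s_1,\dots,s_m\in[\ell_-,\ell_+]$. For $i\neq j$ and $r$ in $\{1,\dots,m\}$, let $M_{ijr}$ add $p_i$ to $p_j$ and then set $p_i=0$ and $\ell_i=s_r$. One iteration replaces $\theta$ by whichever of $\Phi(\theta)$ and the points $\Phi(M_{ijr}\theta)$ has the smallest loss.

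\begin{theorem}[Global linear convergence]\label{thm:alg}
Consider a well-specified sum or gamma model and a sufficiently small $\eta>0$. There are $N$ and $C$, independent of $n$ and $k$, with the following property. For $N$-typical data, $N\le k\le\infty$, $0<\varepsilon<1/2$ and every initial point in $\Theta$, the iterate after $C\log(1/\varepsilon)$ or more iterations is within $\varepsilon$ of a relabelling of $\hat\theta_k$.
\end{theorem}

\begin{proof}
Take $\eta\le1/(1+\sup_\Theta\|\nabla^2\mathcal L\|)$. For $\mathcal L$, and for $l_k$ when $N$ is large, a projected gradient step never increases the loss, and it strictly decreases it at non-stationary points.

Let $d(\theta)$ be the decrease achieved by one iteration of the method run on $\mathcal L$. This function is continuous. We claim that it is positive unless $\theta$ is a relabelling of $\theta_*$. Only stationary points of the sum model with $m\ge2$ need checking. There $q<m$ by Thm.~\ref{thm:sum}(iii), so some pair $i\ne j$ has $p_i=0$ or $\ell_i=\ell_j$, and some $s_r$ is not an atom of $\mu$. The move $M_{ijr}$ leaves $P_\theta$ unchanged. It leads to a non-stationary point, because $\varphi(s_r)<0$. This proves the claim. In particular, the relabellings of $\theta_*$ are the only minimisers of $\mathcal L$.

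Let $B$, $\mathcal B$ and $\kappa$ be as in the proof of Thm.~\ref{thm:main}, and let $\mathcal L_*=\min\mathcal L$. Choose $a>0$ with $\{\mathcal L\le\mathcal L_*+2a\}\subset\mathcal B$. On the compact set $\{\mathcal L\ge\mathcal L_*+a\}$ we have $d\ge2d_0$ for some $d_0>0$. By \eqref{eq:C2}, for large $N$ we have $|l_k-\mathcal L|\le a/2$ on $\Theta$, and each iteration started in that compact set lowers $l_k$ by at least $d_0$. So an iterate with $\mathcal L<\mathcal L_*+a$ is reached after a bounded number of iterations. As $l_k$ never increases, all later iterates lie in $\mathcal B$.

Now let $\theta\in B$ and $\Delta=l_k(\theta)-l_k(\hat\theta_k)$, so that $\|\theta-\hat\theta_k\|^2\le2\Delta/\kappa$. The point $\Phi(\theta)$ minimises the upper bound
\[
l_k(\theta')\le l_k(\theta)+\nabla l_k(\theta)^\top(\theta'-\theta)+\|\theta'-\theta\|^2/(2\eta)
\]
over $\theta'\in\Theta$. Insert $\theta'=\theta+s(\hat\theta_k-\theta)$ with $s=\eta\kappa/2$, and use convexity on $B$. This gives
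\[
l_k(\Phi(\theta))-l_k(\hat\theta_k)\le\Big(1-s+\frac{s^2}{\eta\kappa}\Big)\Delta=\Big(1-\frac{\eta\kappa}4\Big)\Delta .
\]
An iteration does at least as well as $\Phi$. Hence the excess loss decays geometrically, and so does the distance to the nearest relabelling of $\hat\theta_k$.
\end{proof}

\subsection{Choice of $k$ and total cost}

A single bandwidth, fixed in advance, is thus valid along the entire optimisation path. Below, an evaluation of the kernel or of its derivatives counts as one operation.

\begin{corollary}[Cost of exact maximum likelihood]
In the setting of Thm.~\ref{thm:alg}, BTC from any initial point computes the exact maximum likelihood estimate over $\Theta$ to accuracy $\varepsilon$, up to relabelling. For a sum of SE kernels it suffices to take
\[
k=\max\Big\{N,\ \Big\lceil\ell_+\sqrt{2\log(C/\varepsilon)}\,\Big\rceil\Big\},
\]
and the total cost is $\mathcal O(n\log^2(1/\varepsilon))$. For the Mat\'ern kernel, $k=\mathcal O(\log(1/\varepsilon))$ suffices, and the cost is $\mathcal O(n\log^3(1/\varepsilon))$. The constants do not depend on $n$ or $\varepsilon$.
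\end{corollary}

\begin{proof}
In the sum model,
\[
\tau_k\le C_1\sum_{h>k}h^2e^{-h^2/(2\ell_+^2)}\le C_2e^{-k^2/(2\ell_+^2)} .
\]
For the Mat\'ern kernel, use $e^{-h^2/(2u)}\le e^{-b|h|+b^2u/2}$ with $b=\sqrt{\beta_-}$. Integrating against $\gamma$ and the absolute values of its parameter derivatives gives $\tau_k\le C_3e^{-bk}$.

In both cases, Thm.~\ref{thm:main}(iii) gives $\|\hat\theta_k-\hat\theta_\infty\|\le\varepsilon/2$ for the stated $k$ and a suitable constant. A banded Cholesky factorisation, differentiated with respect to the finitely many parameters, evaluates $l_k$ and $\nabla l_k$ in $\mathcal O(nk^2)$ operations. By Thm.~\ref{thm:alg}, $\mathcal O(\log(1/\varepsilon))$ evaluations suffice.
\end{proof}

\section{Conclusions}

On long, noisy, regularly sampled series, well-specified GP training over a compact box has no spurious local minima for sums of SE kernels, for the Mat\'ern kernel, and for the rational quadratic kernel with exponent above $1/2$. Banding at a sufficiently large fixed bandwidth preserves this property. The linear cost per evaluation obtained in \cite{ET} therefore becomes a linear cost for finding the exact maximum likelihood estimate to any fixed accuracy, whatever the initialisation.

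The threshold $N$ and the iteration count come from compactness arguments and are not explicit. The results thus say nothing about short records, or about length-scales comparable to the length of the record. They also do not cover irregular or multidimensional inputs, oscillating kernels, or models with some variances held fixed. Explicit bounds on $N$ in terms of $\ell_+$, the signal-to-noise ratio and the separation of the true length-scales would be the most useful next step.

\end{document}
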